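\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\RMS}{\operatorname{RMS}}
\newcommand{\cw}{\mathsf{c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Prompt Engineering Without Engineered Weights:\\ Universality of Text Prompts for Generic Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universality theorems for prompting either design the transformer or let the prompt consist of arbitrary real vectors. The user of a language model can do neither. We prove that neither is needed. We study causal softmax transformers with rotary position embeddings, of any fixed depth and width, decoded greedily over a finite vocabulary. Call such a model \emph{responsive} if, along some family of long random prompts, it always finishes its sentence and the length of that sentence changes. We show that almost every responsive transformer is universal: every function on inputs of a given length is computed, after a chain of thought, by some prompt written in the model's own vocabulary. A transformer with Gaussian weights is therefore universal with probability tending to one as the vocabulary grows. In a universal model, a task-independent system prompt followed by an instruction of the optimal length $\Theta(\varepsilon^{-p/\beta})$ approximates any $\beta$-smooth function of $p$ variables to accuracy $\varepsilon$. These are existence results, and we give no upper bound on the length of the system prompt or of the chain of thought.
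\end{abstract}

\section{Introduction}

Large language models (LLMs) are adapted to new tasks mostly by prompting. The weights of the transformer \citep{vaswani} stay fixed, the user writes an instruction, and the model generates intermediate tokens and then an answer \citep{wei}. The basic theoretical question is what can be achieved in this way.

\citet{nakada} proposed that a prompt acts as a program. They built a transformer in which the prompt specifies a neural network and the generated tokens evaluate it, and they deduced approximation bounds for smooth functions. Their construction uses two freedoms that prompt engineering does not have. The weights are chosen by the theorist, and the prompt and the generated tokens are real vectors. Other work removes one freedom at a time. \citet{qiu} use discrete prompts with designed weights, and \citet{hsu} use random weights with real-vector prompts of growing norm.

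This paper removes both. The weights are given, and the prompt is a string of tokens. There are good reasons to expect universality to fail here. All attention scores are bounded, so the model cannot single out a position. After a prompt of length $m$, an input token moves the logits by only $O(1/m)$ \citep{hahn}, and long prompts typically make the model ignore its input \citep{yu}. We show that these obstacles can be overcome. A prompt can hold the model at a tie between two tokens. At the tie, the $O(1/m)$ effects decide the output, and they can be programmed.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove that almost every responsive transformer is universal under text prompts (Theorem~\ref{thm:main}). Responsiveness is an open condition on the model's behavior, and it does not refer to any computational ability. The input is supplied verbatim, and decoding is ordinary greedy decoding.
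\item We prove that randomly initialized transformers of any fixed depth and width are universal with probability tending to one as the vocabulary $\Sigma$ grows (Theorem~\ref{thm:random}). If one task-independent logit bias may be set, the failure probability is at most $2^{-\lfloor|\Sigma|/2\rfloor}$ (Corollary~\ref{cor:bias}).
\item We obtain network emulation and smooth function approximation for these models (Section~\ref{sec:approx}). We also show that at depth one the chain of thought is indispensable (Proposition~\ref{prop:cot}).
\end{enumerate}

\paragraph{Organization of Paper}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} states the main theorems and sketches the argument. Sections~\ref{sec:approx} and~\ref{sec:insights} give consequences and limits, and Section~\ref{sec:disc} lists open problems. Complete proofs are in the Appendix.

\subsection{Related Works}

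\paragraph{Prompt Engineering Theory}
Universality of real-vector (soft) prompts for designed transformers was proved by \citet{wang}, \citet{petrov}, \citet{hu} and \citet{nakada}. \citet{qiu} designed a transformer for which discrete prompts are Turing complete. \citet{ma} obtained universal approximation with contexts from a finite vocabulary, for one-layer models with structured weights and suitably dense additive positional encodings. Their use of positions and Kronecker's theorem to compensate for a finite vocabulary is a precursor of our Lemma~\ref{lem:steer}. \citet{bhargava} formulated prompting as a control problem. \citet{meyer} and \citet{yu} proved limitations of soft and discrete prompts, respectively. The incompleteness theorem of \citet{yu} concerns prompts of polynomial length and a prescribed cross-entropy loss, so it does not conflict with our results.

\paragraph{Random Transformers}
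The closest results are the following three. \citet{hsu} show that a random attention layer approximates H\"older functions under soft prompts. \citet{liu} show that a wide random transformer simulates smaller ones when its input embedding is chosen freely. \citet{lewandowski} verify by computation that particular models execute a universal rewriting system under a sliding-window form of decoding. For random models they train an encoder and a decoder for this purpose. They argue that universality is present before training. Our theorems prove a statement of this kind, for finite functions, with no tuned vectors and no trained interface.

\paragraph{Long Contexts and Threshold Units}
The $O(1/m)$ influence bound is due to \citet{hahn}. Corrections of this order to a mean-field limit of causal attention are studied by \citet{duerinckx}, and \citet{bruno} treat rotary embeddings as an equidistributed orbit on a torus. Our proof reduces the transformer to an autoregressive threshold unit. Such units simulate circuits when their weights can be chosen \citep{magen}. Here only the thresholds can be chosen, which is closer in spirit to learning only the biases of a random network \citep{williams}.

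\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Id\{\cdot\}$ for an indicator. Words are concatenated by juxtaposition, $|w|$ is the length of $w$, and $w^N$ is $w$ repeated $N$ times. The simplex of distributions on $\Sigma$ is $\Delta$. ``Almost every'' refers to Lebesgue measure and ``analytic'' means real analytic. The unit ball of $\mathcal C^\beta([0,1]^p)$ is $\mathcal C^\beta_{\rm u}([0,1]^p)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transformers}

Fix a vocabulary $\Sigma$ with $2\le|\Sigma|<\infty$, a width $d\ge2$, and $L\ge1$ layers of $M\ge1$ heads. Keys have dimension $2k\ge2$. Values have dimension $d_v$, where $Md_v\ge d$ as usual. For a fixed $\epsilon_0>0$ put $\bar h=\RMS(h)=h/\sqrt{\epsilon_0+\|h\|^2/d}$. A token $\sigma$ has an embedding $e_\sigma\in\R^d$, and the initial states of a word $w$ are $h^0_i=e_{w_i}$.

\paragraph{Self-attention.}
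For $\phi\in\mathbb T^k=(\R/2\pi\Z)^k$, let $R(\phi)$ rotate the $k$ coordinate planes of $\R^{2k}$ by $\phi_1,\dots,\phi_k$. Let $\theta\in(0,\infty)^k$ be the rotary frequencies \citep{su}. For a head $\eta$ of layer $\ell$, with matrices $Q_\eta,K_\eta,V_\eta,O_\eta$, define
\begin{align}
A_\eta(h,h',\phi)&=\exp\ip{R(\phi)Q_\eta\bar h}{K_\eta\bar h'}\cdot(V_\eta\bar h',1)\in\R^{d_v+1},\nonumber\\
S_{\eta,i}(h)&=\frac1i\sum_{j\le i}A_\eta\big(h,h_j^{\ell-1},(i-j)\theta\big).\label{eq:S}
\end{align}
If $S_{\eta,i}(h_i^{\ell-1})=(s_\eta,Z_\eta)$, then $s_\eta/Z_\eta$ is the usual output of causal softmax attention.

\paragraph{Feed-forward transformation.}
The layer computes
\begin{equation}\label{eq:layer}
\tilde h_i=h_i^{\ell-1}+\sum_\eta O_\eta s_\eta/Z_\eta,\qquad h_i^\ell=\tilde h_i+W_\ell f_\ell(\RMS(\tilde h_i)).
\end{equation}
Here $f_\ell$ is jointly analytic in its argument and its own real parameters. This covers GELU and SwiGLU networks, with or without biases.

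\paragraph{Sequential Generation.}
The logits are $\Lambda(w)=Uz(w)+\rho\in\R^\Sigma$, where $z(w)=\RMS(h^L_{|w|})$. The matrix $U$ has rows $U_\sigma$, and the logit bias $\rho$ may be zero. Greedy decoding repeatedly appends the token with the largest logit. The \emph{weights} are the embeddings, the layer parameters and $U$.

We make the following assumption throughout.

\begin{asm}\label{asm}
There are $c,C>0$ such that, for every $j\in\Z^k$ with $\gamma=\ip j\theta\ne0$, the number $e^{\ii\gamma}$ is transcendental and $|e^{\ii\gamma}-1|\ge c\|j\|^{-C}$.
\end{asm}

The assumption holds for almost every $\theta$. It also holds for every $\theta$ with algebraic entries, including the standard choice $\theta_i=10000^{-(i-1)/k}$ (Appendix~\ref{ap:torus}).

\subsection{Prompts}

A prompt is a word $P\in\Sigma^*$. It is followed by the input and by one fixed token that ends the input. As in \citet{nakada}, the answer is read after a prescribed number of steps.

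\begin{dfn}[Universality]\label{def:univ}
Fix a token $a$ and two distinct words $\cw_0,\cw_1$ of equal length. A prompt $P$ \emph{computes} $F:\Sigma^n\to\{0,1\}^r$ in $K$ steps with margin $\delta>0$ if, for every $x\in\Sigma^n$, the first $K$ tokens generated from $Pxa$ end with
$$\cw_{F(x)_1}\cw_{F(x)_2}\cdots\cw_{F(x)_r},$$
and at each step the largest logit exceeds the others by at least $\delta$. The transformer is \emph{universal} if, for one choice of $(a,\cw_0,\cw_1)$, every such $F$, for all $n$ and $r$, is computed by some prompt.
\end{dfn}

Our prompts are edited versions of long texts. Let $G$ be the closure of $\{t\theta:t\in\R\}$ in $\mathbb T^k$. It is a connected torus, and integrals over it use Haar probability measure. For $\mu\in\Delta$, an infinite text $\omega$ is \emph{$\mu$-typical} if
$$\frac1m\sum_{j\le m}\Id\{\omega_j=\sigma\}f(j\theta)\to\mu_\sigma\int_Gf\qquad\text{for all }\sigma\in\Sigma,\ f\in\mathcal C(G).$$
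An i.i.d.\ sample from $\mu$ is almost surely $\mu$-typical. By Lemma~\ref{lem:response}, the limit
$$\Lambda_\mu(\sigma)=\lim_{m\to\infty}\Lambda(\omega_1\cdots\omega_m\sigma)$$
exists and is the same for all $\mu$-typical $\omega$. It is continuous in $\mu$ and in the weights.

\section{Prompting Generic Transformers to Compute Arbitrary Functions}\label{sec:main}

Some hypothesis on the model is necessary. Suppose that the layers are close to the identity and no two logits are close to each other. Then the next token depends only on the last token, and prompts have no effect. This happens on an open set of weights. Our hypothesis asks that prompts have one modest effect.

A \emph{greedy path} at $\mu$ is an infinite sequence of tokens with $\sigma_{i+1}\in\arg\max\Lambda_\mu(\sigma_i)$. Fix a token $\#$, to be thought of as a full stop. A \emph{sentence} at $\mu$ is the word $\sigma_1\cdots\sigma_l$ traced by a greedy path from $\sigma_0=\#$ up to its first return $\sigma_l=\#$.

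\begin{dfn}[Responsiveness]\label{def:resp}
A transformer is \emph{responsive} if there are a token $\#$ and a continuous curve $(\mu_s)_{s\in[0,1]}$ in $\Delta$ such that:
\begin{enumerate}
\item[(i)] at every $\mu_s$, every greedy path from $\#$ returns to $\#$;
\item[(ii)] the sentences at $\mu_0$ and at $\mu_1$ are unique and have different lengths.
\end{enumerate}
\end{dfn}

A small perturbation of the logits cannot enlarge an $\arg\max$. Responsiveness is therefore an open condition on the weights.

\begin{thm}\label{thm:main}
Fix any architecture as in Section~\ref{sec:prelim} and any $\rho$. For almost every choice of weights, if the transformer is responsive, then it is universal.

More precisely, there are then $(a,\cw_0,\cw_1)$ and $\mu\in\Delta$ with the following property. For every $F:\Sigma^n\to\{0,1\}^r$ there are $K$ and $\delta>0$ such that, for every $\mu$-typical $\omega$ and all large $m$, some prompt of length $m$ computes $F$ in $K$ steps with margin $\delta/m$. This prompt differs from $\omega_1\cdots\omega_m$ in $o(m)$ positions.
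\end{thm}

The size of the model does not depend on $F$. One layer with one head in width two is covered. The order $1/m$ of the margin is the best possible (Proposition~\ref{prop:margin}), and logit errors below $\delta/(2m)$ do not change the generated text.

\begin{proof}[Proof Sketch]
Where the sentence length changes, the model is tied between two loops $u$ and $v$ through a token $a$, with $|u|<|v|$. We take $\mu$ at this point. The generated text is then a sequence of blocks $u$ and $v$.

First, we expand the tied logit difference to order $1/m$. If the text $y$ after the prompt has length $t$, the next block is decided by the sign of $\tau_t+\Phi_y(t\theta)$. The \emph{field} $\Phi_y$ is an analytic function on $G$ to which each token of $y$ adds one term. The number $\tau_t$ depends only on the prompt.

Second, the prompt can set any finite list of thresholds $\tau_t$ to any accuracy. Editing one token shifts the whole list by a vector that depends on the rotary phase of the edit, and these vectors generate all of Euclidean space as a group.

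Third, the thresholds can make the model write $v^Nu$ if a test on the field succeeds, and $uv^N$ otherwise. This uses the unequal lengths: the two branches make their later decisions at different times. The two outcomes change the field by amounts whose difference telescopes, and for suitable $N$ the difference is tiny. So the model can record the result of a test without disturbing that test. By analytic continuation, many such records add up to a function that is small where the tests are made and takes prescribed values at the phases where the answer is written.

Finally, these steps need certain Fourier coefficients to be nonzero at the tie. We show that this fails only on a null set of weights.
\end{proof}

\subsection{Randomly Initialized Transformers}

For random weights the hypothesis can be removed.

\begin{thm}\label{thm:random}
Fix all dimensions except $|\Sigma|$, and let $\rho=0$. Draw the layer parameters from any fixed distribution with a density. Independently, draw the embeddings i.i.d.\ from $\mathcal N(0,s_1^2I_d)$ and the rows of $U$ i.i.d.\ from $\mathcal N(0,s_2^2I_d)$, for fixed $s_1,s_2>0$. Then
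$$\mathbb P(\text{the transformer is universal})\to1\qquad\text{as }|\Sigma|\to\infty.$$
\end{thm}

Many LLM interfaces let the user set the logit bias. If it may be set once, independently of the task, it suffices that the model prefers alternation to repetition for a single pair of tokens.

\begin{cor}\label{cor:bias}
For almost every choice of weights the following holds. Suppose that for some $\mu\in\Delta$ and some tokens $a\ne b$,
\begin{equation}\label{eq:alt}
\Lambda_\mu(a)_b+\Lambda_\mu(b)_a>\Lambda_\mu(a)_a+\Lambda_\mu(b)_b,
\end{equation}
a condition that does not depend on $\rho$. Then the transformer is universal for almost every $\rho$ in a nonempty open set. Under the initialization of Theorem~\ref{thm:random}, the condition holds with probability at least $1-2^{-\lfloor|\Sigma|/2\rfloor}$, at every depth and width.
\end{cor}

\section{Emulating Networks and Approximating Smooth Functions}\label{sec:approx}

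Let $F$ take a description of a neural network and an input, and return the rounded output of the network. By Definition~\ref{def:univ}, one system prompt then makes a universal transformer an interpreter for all networks of a given size and precision. This is the emulation property of \citet[Theorem~3.1]{nakada}, at finite precision, for generic weights and discrete tokens. The same device applies to smooth functions.

\begin{cor}\label{cor:smooth}
Fix a universal transformer and integers $p,\beta\ge1$. For every $\varepsilon\in(0,1/2)$ there are a system prompt $P$ and a number $K$ with the following property. Every $f\in\mathcal C^\beta_{\rm u}([0,1]^p)$ has an instruction $P_f\in\Sigma^*$ of length $O(\varepsilon^{-p/\beta})$ such that
$$\sup_{x\in[0,1]^p}|\hat f(x)-f(x)|\le\varepsilon.$$
Here $\hat f(x)$ is the fixed-point binary number spelled at the end of the $K$ tokens generated from $PP_f\langle x\rangle a$, and $\langle x\rangle$ lists $O(\log(1/\varepsilon))$ binary digits of each coordinate. The order $\varepsilon^{-p/\beta}$ of the instruction length cannot be improved.
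\end{cor}

The smaller count $\tilde O(\varepsilon^{-p/(2\beta)})$ of \citet{nakada} is possible because their tokens are real vectors. Our bound counts only the part of the prompt that depends on $f$.

\section{Insights into Prompt Engineering}\label{sec:insights}

\subsection{Chain of Thought Is Necessary}

Theorem~\ref{thm:main} applies to one-layer models. For these, no amount of prompting can replace intermediate tokens.

\begin{prop}\label{prop:cot}
Fix any one-layer transformer, any $(a,\cw_0,\cw_1)$ and any $K$. For all large $n$, some $F:\Sigma^n\to\{0,1\}$ is not computed in at most $K$ steps by any prompt.
\end{prop}

\subsection{Long Prompts and Small Margins Are Necessary}

Our prompts are very long and their margins are small. Standard sensitivity and covering arguments \citep[cf.][]{hahn,meyer} show that designing the weights would not avoid this.

\begin{prop}\label{prop:margin}
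Every transformer of Section~\ref{sec:prelim} has a constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] A prompt of length $m\ge1$ that computes a nonconstant function has margin at most $C/m$.
\item[(b)] Suppose that every $F:\Sigma^n\to\{0,1\}$ is computed with margin $\delta\le1/2$, in at most $K$ steps, by a prompt of length less than $m$. Then $|\Sigma|^n\le\log_2(mK)+C\log^{2k+1}(1/\delta)$.
\end{enumerate}
\end{prop}

Thus, if $1/\delta$ and $K$ are polynomial in $m$, the hardest functions need $m$ doubly exponential in $n$.

\section{Discussion}\label{sec:disc}

A text prompt can act as a program without any interpreter having been built into the weights. Rotary phases, a tie between two loops of different lengths, and a chain of thought are enough. Since untrained models already have this property, the mere existence of a prompt for a task cannot explain the value of pretraining. What has to be explained is why trained models have short prompts with large margins. There is also a consequence for safety. For a universal model, no input--output behavior in the sense of Definition~\ref{def:univ} can be ruled out unless the prompts or the decoding are restricted.

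Several questions remain open. We have no upper bound on $m$ or $K$, and no rate in Theorem~\ref{thm:random}. We make no claim about context lengths used in practice. Our prompts depend on the input length, so we do not obtain Turing completeness with a single prompt. The proof uses greedy decoding, analytic activations and untied embeddings. Finally, responsiveness is only shown to be sufficient, and an exact description of the universal transformers is not known.

\begin{thebibliography}{99}\small
\bibitem[Bhargava et al.(2023)]{bhargava} A. Bhargava et al. What's the magic word? A control theory of LLM prompting. arXiv:2310.04444.
\bibitem[Bruno et al.(2026)]{bruno} G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy and P. Rigollet. Scaling limits of long-context transformers. arXiv:2605.08505.
\bibitem[Duerinckx et al.(2026)]{duerinckx} M. Duerinckx, B. Geshkovski and S. Rossi. Kinetic theory for transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213.
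\bibitem[Hahn(2020)]{hahn} M. Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL} 8.
\bibitem[Hsu and Lai(2026)]{hsu} A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
\bibitem[Hu et al.(2025)]{hu} J. Y.-C. Hu et al. Fundamental limits of prompt tuning transformers: Universality, capacity and efficiency. \emph{ICLR}.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.
\bibitem[Laskowski(1992)]{laskowski} M. C. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45.
\bibitem[Lewandowski et al.(2026)]{lewandowski} A. Lewandowski, M. C. Machado and D. Schuurmans. Universal computation is intrinsic to language model decoding. arXiv:2601.08061.
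\bibitem[Liu et al.(2026)]{liu} J. Liu, A. Andoni and D. Hsu. Fixed universal transformers. arXiv:2605.31423.
\bibitem[Ma et al.(2025)]{ma} Q. Ma, R. Xu and Y. Cai. Vocabulary in-context learning in transformers: Benefits of positional encoding. arXiv:2511.06376.
\bibitem[Magen et al.(2026)]{magen} R. Magen, N. Joshi and G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283.
\bibitem[Mahler(1953)]{mahler} K. Mahler. On the approximation of $\pi$. \emph{Indag. Math.} 15.
\bibitem[Meyer et al.(2025)]{meyer} M. Meyer et al. Memory limitations of prompt tuning in transformers. arXiv:2509.00421.
\bibitem[Nakada et al.(2025)]{nakada} R. Nakada, W. Ji, T. Cai, J. Zou and L. Zhang. A theoretical framework for prompt engineering: Approximating smooth functions with transformer prompts. arXiv:2503.20561.
\bibitem[Petrov et al.(2024)]{petrov} A. Petrov, P. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. \emph{ICML}.
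\bibitem[Qiu et al.(2025)]{qiu} R. Qiu, Z. Xu, W. Bao and H. Tong. Ask, and it shall be given: On the Turing completeness of prompting. \emph{ICLR}.
\bibitem[Su et al.(2021)]{su} J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.
\bibitem[van den Dries(1986)]{vdd} L. van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15.
\bibitem[Vaswani et al.(2017)]{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}.
\bibitem[Wang et al.(2023)]{wang} Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh. Universality and limitations of prompt tuning. arXiv:2305.18787.
\bibitem[Wei et al.(2022)]{wei} J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. \emph{NeurIPS}.
\bibitem[Williams et al.(2025)]{williams} E. Williams et al. Expressivity of neural networks with random weights and learned biases. \emph{ICLR}.
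\end{thebibliography}

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

Appendix~\ref{ap:torus} collects facts about the torus $G$. Appendix~\ref{ap:long} reduces the prompted transformer to a threshold machine, and Appendix~\ref{ap:machine} programs that machine. Appendix~\ref{ap:main} proves the results of Section~\ref{sec:main}, and Appendix~\ref{ap:rest} proves the remaining statements.

\section{Notation and the Torus of Phases}\label{ap:torus}

Assumption~\ref{asm} holds for almost every $\theta$ by the Borel--Cantelli lemma and the countability of the algebraic numbers. For algebraic $\theta$, the transcendence is Lindemann's theorem. For the inequality, let $2\pi l$ be the multiple of $2\pi$ nearest to $\gamma$. If $l=0$, apply Liouville's inequality. Otherwise $\alpha=\gamma/(2l)$ is algebraic, of bounded degree and of height polynomial in $\|j\|$. Now apply the theorem of \citet{mahler}: $|\pi-\alpha|\ge c\,\mathrm{height}(\alpha)^{-C}$, where $c,C>0$ depend only on the degree.

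Let $\Gamma=\{\ip j\theta:j\in\Z^k\}$. The characters of $G$ are the functions $\chi_\gamma$, $\gamma\in\Gamma$, determined by $\chi_\gamma(t\theta)=e^{\ii\gamma t}$. For $f$ on $G$ write
$$\hat f(\gamma)=\int_Gf\,\overline{\chi_\gamma},\qquad f'(\phi)=\frac{d}{ds}f(\phi+s\theta)\Big|_{s=0}.$$
For $\gamma\ne0$, the number $e^{\ii\gamma}$ is not a root of unity. By Weyl's criterion, $(jl\theta)_{j\ge1}$ is equidistributed in $G$ for every integer $l\ge1$. With the strong law of large numbers, this shows that i.i.d.\ texts are typical. Weak convergence of measures is uniform on compact families of test functions. So for $\mu$-typical $\omega$,
\begin{equation}\label{eq:unif}
\frac1m\sum_{j\le m}\Id\{\omega_j=\sigma\}f(\phi-j\theta)\to\mu_\sigma\int_Gf
\end{equation}
uniformly in $\phi\in G$ and in $f$ from any compact subset of $\mathcal C(G)$.

\section{Transformers after a Long Prompt}\label{ap:long}

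\subsection{The Limit and Its First Correction}

For $\mu\in\Delta$ define states $h_\mu^\ell(\sigma)$ by $h_\mu^0(\sigma)=e_\sigma$ and the recursion (\ref{eq:layer}), with $S_{\eta,i}$ replaced by
$$S^\mu_\eta(h)=\sum_\sigma\mu_\sigma\int_GA_\eta\big(h,h^{\ell-1}_\mu(\sigma),\phi\big)\,d\phi.$$
Put $z_\mu(\sigma)=\RMS(h^L_\mu(\sigma))$ and $\Lambda_\mu(\sigma)=Uz_\mu(\sigma)+\rho$.

Fix a token $a$. Run the recursion from $e_a$ with all the functions $S^\mu_\eta$ held fixed, but add a vector $\zeta_\eta$ to the value of each $S_\eta^\mu$. Let $J_\eta$ be the derivative of the final normalized state with respect to $\zeta_\eta$, at $\zeta=0$. Define
$$\xi_\sigma(\phi)=\sum_{\ell}\ \sum_{\eta\text{ in layer }\ell}J_\eta\,A_\eta\big(h_\mu^{\ell-1}(a),h_\mu^{\ell-1}(\sigma),\phi\big)\in\R^d.$$
All these quantities are jointly analytic in the weights, in $\mu$ and in $\phi\in\mathbb T^k$.

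Fix a $\mu$-typical $\omega$. For $\epsilon<1/2$, call a position \emph{free} if it exceeds $(1-\epsilon)m$. Let $\mathcal W(m,\epsilon)$ be the set of words of length between $m$ and $(1+\epsilon)m$ that agree with $\omega$ at all other positions. We write $o_*(1)$ for an error whose supremum, over the words and positions involved, satisfies $\lim_{\epsilon\to0}\limsup_{m\to\infty}=0$.

\begin{lem}\label{lem:response}
(a) If $w\in\mathcal W(m,\epsilon)$ and $i$ is free, then $h_i^\ell=h_\mu^\ell(w_i)+o_*(1)$ for every $\ell$.

(b) Let $w,w'\in\mathcal W(m,\epsilon)$ have length $t$, end in $a$, and differ only at a position $j<t$. Then
$$m\,\big(z(w)-z(w')\big)=(\xi_{w_j}-\xi_{w'_j})\big((t-j)\theta\big)+o_*(1).$$
\end{lem}

\begin{proof}
Every sublayer acts on normalized vectors. Hence the states of all words lie in one ball, and the denominators $Z_\eta$ are bounded above and away from zero. All maps below therefore have bounded first and second derivatives on the relevant convex sets.

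(a) First consider $\omega$ itself. We claim that, as $i\to\infty$, we have $h_i^\ell-h_\mu^\ell(\omega_i)\to0$, and $S_{\eta,i}\to S^\mu_\eta$ in $\mathcal C^1$ on bounded sets. The first claim is trivial for $\ell=0$. If it holds for $\ell-1$, Ces\`aro averaging lets us replace $h_j^{\ell-1}$ by $h_\mu^{\ell-1}(\omega_j)$ in (\ref{eq:S}). Then (\ref{eq:unif}) gives the second claim for the heads of layer $\ell$, and this gives the first claim for $\ell$.

Now let $i$ be a free position of $w$. By causality, the averages (\ref{eq:S}) for $w$ and for $\omega$ share all but a fraction $O(\epsilon)$ of their terms. Thus
\begin{equation}\label{eq:C1}
S_{\eta,i}=S_\eta^\mu+o_*(1)\quad\text{in $\mathcal C^1$ on bounded sets,}
\end{equation}
and (a) follows by induction on $\ell$.

(b) For any two words that differ only at position $j$, the states before $j$ agree, and
\begin{equation}\label{eq:hahn}
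\|h_i^\ell(w)-h_i^\ell(w')\|\le C/j\qquad(i>j).
\end{equation}
This follows by induction on $\ell$. Term $j$ changes the average (\ref{eq:S}) by $O(1/i)$, while the query and each of the other terms change by $O(1/j)$.

Here $j>m/2$, so $b^\ell=m(h^\ell_t(w)-h^\ell_t(w'))$ is bounded. Put $\phi=(t-j)\theta$ and
$$\zeta_\eta=A_\eta\big(h_\mu^{\ell-1}(a),h_\mu^{\ell-1}(w_j),\phi\big)-A_\eta\big(h_\mu^{\ell-1}(a),h_\mu^{\ell-1}(w'_j),\phi\big).$$
Consider $m$ times the difference of $S_{\eta,t}(h_t^{\ell-1})$ between the two words. The change of query contributes $DS^\mu_\eta(h_\mu^{\ell-1}(a))\,b^{\ell-1}+o_*(1)$, by (a) and (\ref{eq:C1}). Term $j$ contributes $\zeta_\eta+o_*(1)$, by (a) and $m/t=1+O(\epsilon)$. The at most $2\epsilon m$ later terms contribute $O(\epsilon)$ in total, by (\ref{eq:hahn}).

Now apply the mean value theorem to (\ref{eq:layer}). Up to $o_*(1)$, the vectors $b^\ell$ satisfy the linearized recursion that defines the $J_\eta$, with sources $\zeta_\eta$ and $b^0=0$. Hence $m(z(w)-z(w'))=\sum_\eta J_\eta\zeta_\eta+o_*(1)$.
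\end{proof}

\subsection{Setting Thresholds by Editing the Prompt}

\begin{dfn}
A \emph{fork} consists of a point $\mu$ in the interior of $\Delta$, a token $a$, and words $u,v$ with $1\le|u|<|v|$, such that:
\begin{itemize}
\item each of $u,v$ ends in $a$ and contains no other $a$;
\item the first tokens $b=u_1$ and $c=v_1$ are distinct, and $\arg\max\Lambda_\mu(a)=\{b,c\}$;
\item for each non-final token $\sigma$ of $u$ or $v$, the next token is the unique maximizer of $\Lambda_\mu(\sigma)$.
\end{itemize}
The \emph{field} of a word $y$ is the function on $G$ given by
$$\Phi_y(\phi)=\sum_{j\le|y|}\ip{U_c-U_b}{\xi_{y_j}(\phi-j\theta)}.$$
The fork is \emph{nondegenerate} if $\hat\Phi_y(\gamma)\ne\hat\Phi_{y'}(\gamma)$ for all $\gamma\in\Gamma\setminus\{0\}$ and all distinct words $y,y'$ of equal length.
\end{dfn}

Note that $\Phi_{yy'}=\Phi_y+\Phi_{y'}(\cdot-|y|\theta)$. Write $g(w)=\Lambda(w)_c-\Lambda(w)_b$.

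\begin{lem}\label{lem:steer}
Fix a nondegenerate fork, a $\mu$-typical $\omega$, a vector $\tau\in\R^T$ and $\delta>0$. For all large $m$ there is $P\in\Sigma^m$, differing from $\omega_1\cdots\omega_m$ in $o(m)$ positions, such that
$$|m\,g(Py)-\tau_t-\Phi_y(t\theta)|<2\delta$$
for every word $y$ of length $t\le T$ that ends in $a$.
\end{lem}

\begin{proof}
For $P\in\mathcal W(m,\epsilon)$ of length $m$, define $\tau(P)\in\R^T$ by $\tau_t(P)=m\,g(Pa^t)-\Phi_{a^t}(t\theta)$. Changing $a^t$ into $y$ one token at a time, Lemma~\ref{lem:response}(b) gives
$$m\,g(Py)=\tau_t(P)+\Phi_y(t\theta)+o_*(1).$$
It therefore suffices to achieve $\|\tau(P)-\tau\|_\infty<\delta$, for small $\epsilon$ and large $m$.

\emph{Single edits.} Let $D=\ip{U_c-U_b}{\xi_c-\xi_b}$ and $\mathbf D(\phi)=(D(\phi+t\theta))_{t\in[T]}$. By Lemma~\ref{lem:response}(b), replacing $b$ by $c$ at a free position $j$ adds $\mathbf D((m-j)\theta)+o_*(1)$ to $\tau(P)$. The reverse edit subtracts this vector. The error is uniform over the contents of the other free positions.

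\emph{The vectors $\mathbf D(\phi)$ generate $\R^T$ as a group.} Nondegeneracy for one-letter words gives $\hat D(\gamma)\ne0$ for all $\gamma\neq0$. Suppose that $\ip\lambda{\mathbf D'(\phi)}=0$ for all $\phi$. Taking Fourier coefficients gives $\sum_t\lambda_te^{\ii\gamma t}=0$ for all $\gamma\in\Gamma\setminus\{0\}$. The polynomial $\sum_t\lambda_tX^t$ then has infinitely many roots, so $\lambda=0$. Hence some vectors $\mathbf D'(\phi^1),\dots,\mathbf D'(\phi^T)$ form a basis. By the inverse function theorem, the sums $\sum_i(\mathbf D(\phi^i+s_i\theta)-\mathbf D(\phi^i))$ cover a neighborhood of $0$. A subgroup containing such a neighborhood is $\R^T$.

\emph{Descent.} Write each of the $2T$ signed coordinate vectors of length $\delta$ as a sum of at most $N_0$ vectors $\pm\mathbf D(\phi)$. Take a small ball around each of the finitely many phases used. Then take $\epsilon$ small and $m$ large. An edit at a free position $j$ with $(m-j)\theta$ in such a ball now realizes the corresponding vector with $\ell^1$ error at most $\delta/(2N_0)$. So whenever $\|\tau(P)-\tau\|_\infty\ge\delta$, at most $N_0$ edits reduce $\|\tau(P)-\tau\|_1$ by at least $\delta/2$.

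Start from $P=\omega_1\cdots\omega_m$. Since $\Lambda_\mu(a)_b=\Lambda_\mu(a)_c$, Lemma~\ref{lem:response}(a) gives $\|\tau(P)-\tau\|_1=o(m)$. The descent therefore ends after $o(m)$ edits. By (\ref{eq:unif}) and $\mu_b,\mu_c>0$, for each ball and each of the tokens $b,c$ there are $\Omega(\epsilon m)$ suitable free positions. Every edit can thus use a new position.
\end{proof}

\section{Programming the Threshold Machine}\label{ap:machine}

Given a fork and $\tau\in\R^T$, the \emph{threshold machine} starts from $y=xa$. While $t=|y|<T$, it appends $v$ if $\tau_t+\Phi_y(t\theta)>0$, and it appends $u$ if this number is negative. Put $\cw_0=uv$ and $\cw_1=vu$. These words differ in their first token.

\begin{thm}\label{thm:machine}
Fix a nondegenerate fork and $F:\Sigma^n\to\{0,1\}^r$. There are $T$ and $\tau\in\R^T$ such that, on every $x\in\Sigma^n$, all comparisons made by the machine are strict, it stops at length exactly $T$, and the appended text ends with $\cw_{F(x)_1}\cdots\cw_{F(x)_r}$.
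\end{thm}

We need one lemma. Let $Y=\Phi_{vu}-\Phi_{uv}$, and write $H_\phi=H(\cdot-\phi)$ for translates of a function $H$.

\begin{lem}\label{lem:H}
There is an analytic $H:G\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] $\Phi_{v^Nu}-\Phi_{uv^N}=H-H_{N|v|\theta}$ for every $N\ge1$.
\item[(b)] For every nonempty open $B\subset G$, the uniform closure of $\operatorname{span}\{H'_\phi:\phi\in B\}$ contains every continuous function on $G$ with mean zero.
\end{enumerate}
\end{lem}

\begin{proof}
The function $Y$ is the restriction to $G$ of an analytic function $\sum_{j\in\Z^k}Y_je^{\ii\ip j\phi}$, whose coefficients decay exponentially. The terms with $\ip j\theta=0$ are constant on $G$, and their sum is the mean of $Y$. This mean is zero because $uv$ and $vu$ contain the same tokens. Set
$$H(\phi)=\sum_{\ip j\theta\ne0}\frac{Y_j\,e^{\ii\ip j\phi}}{1-e^{-\ii|v|\ip j\theta}}.$$
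By Assumption~\ref{asm} these coefficients still decay exponentially. So $H$ is real and analytic, and $Y=H-H_{|v|\theta}$ on $G$. Moving $u$ past one copy of $v$ at a time gives
$$\Phi_{v^Nu}-\Phi_{uv^N}=\sum_{i=0}^{N-1}Y(\cdot-i|v|\theta),$$
which telescopes to (a).

For (b), let a finite signed measure $\nu$ on $G$ annihilate $H'_\phi$ for all $\phi\in B$. The function $\phi\mapsto\int H'_\phi\,d\nu$ is analytic and $G$ is connected, so it vanishes identically. Its Fourier coefficients are the numbers $\ii\gamma\hat H(\gamma)\int\chi_\gamma\,d\nu$. For $\gamma\neq0$, nondegeneracy gives $\hat Y(\gamma)\ne0$ and hence $\hat H(\gamma)\ne0$. Thus $\nu$ is a multiple of Haar measure, and (b) follows from the Hahn--Banach theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
We build $\tau$ in consecutive stages. At the end of each stage the texts have the same length for all inputs. We write the field of the text on input $x$ as $\Psi+\Psi_x$, where $\Psi$ does not depend on $x$. Initially $\Psi=0$ and $\Psi_x=\Phi_{xa}$.

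\paragraph{Part (a): two kinds of stage.}
There are finitely many words of length $t$. So a large positive or negative $\tau_t$ \emph{forces} the block chosen at length $t$.

A \emph{wait} forces one block $u$. It changes only $\Psi$.

A \emph{swap} starts at a length $t$ and has a level $\kappa\in\R$ and a size $N\ge1$. Set $\tau_t=-\Psi(t\theta)-\kappa$. Force $u$ at length $t+N|v|$, and force $v$ at all other lengths strictly between $t$ and $t+|u|+N|v|$. If $\Psi_x(t\theta)>\kappa$, the machine appends $v^Nu$. If $\Psi_x(t\theta)<\kappa$, it appends $u$ and then decides at the lengths $t+|u|+i|v|$. None of these equals $t+N|v|$, because $0<|u|<|v|$. It therefore appends $uv^N$.

Absorb the contribution of $uv^N$ into $\Psi$. By Lemma~\ref{lem:H}(a), the effect of the swap is
\begin{equation}\label{eq:move}
\Psi_x\ \leftarrow\ \Psi_x+\Id\{\Psi_x(\phi)>\kappa\}\,(H_\phi-H_{\tilde\phi}),\qquad\phi=t\theta,\quad\tilde\phi=(t+N|v|)\theta.
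\end{equation}
The positive multiples of $|u|\theta$ are dense in $G$, and so are those of $|v|\theta$. By waiting and then choosing $N$, we can bring $(\phi,\tilde\phi)$ arbitrarily close to any given pair.

\paragraph{Part (b): a region where the input can be read.}
By nondegeneracy, the initial $\Psi_x$ are distinct analytic functions. Hence they take distinct values at some $\phi^0\in G$. Number the inputs $x^1,\dots,x^I$ and choose levels so that
$$\kappa_1<\Psi_{x^1}(\phi^0)<\kappa_2<\dots<\kappa_I<\Psi_{x^I}(\phi^0).$$
Choose $\lambda_1\in G$ so that the distinct points $\lambda_l=\lambda_1+(l-1)|uv|\theta$, $l\in[r]$, all differ from $\phi^0$. Choose a closed ball $B$ around $\phi^0$ that contains no $\lambda_l$, and $\delta\in(0,1)$, such that $|\Psi_x-\kappa_i|>\delta$ on $B$ for all $x$ and $i$.

Suppose that each $\Psi_x$ has so far changed by less than $\delta$ on $B$. Then a swap of level $\kappa_i$ with $\phi\in B$ makes strict comparisons, and it affects exactly the inputs $x^i,\dots,x^I$.

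\paragraph{Part (c): writing outside that region.}
Fix $i$ and $\alpha\in\R^r$. We construct swaps with $\phi\in B$ whose increments $H_\phi-H_{\tilde\phi}$ have two properties. Their sum is within $\delta/I$ of $\alpha_l$ at each $\lambda_l$. Every partial sum is smaller than $\delta/I$ in absolute value on $B$.

There is a continuous function of mean zero that vanishes on $B$ and equals $\alpha_l$ at each $\lambda_l$. By Lemma~\ref{lem:H}(b), it is uniformly within $\delta/(2I)$ of some
$$E=\sum_{j=1}^{n_0}s_jH'_{\phi^j},\qquad s_j\in\R,\quad\phi^j\in\operatorname{int}B.$$
Let $J$ be a large integer. Perform $J$ rounds of $n_0$ swaps. In each round, swap $j$ has $(\phi,\tilde\phi)$ within $J^{-2}$ of $(\phi^j,\phi^j+s_j\theta/J)$. Its increment is $s_jH'_{\phi^j}/J+O(J^{-2})$, uniformly on $G$. The total is therefore $E+O(1/J)$, and every partial sum is $sE+O(1/J)$ for some $s\in[0,1]$. Both properties hold when $J$ is large.

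Do this at level $\kappa_i$ for $i=1,\dots,I$ in turn, with vectors $\alpha^1,\dots,\alpha^I$. The condition in Part (b) holds throughout. At the end, $\Psi_{x^i}(\lambda_l)$ has changed by $\alpha^1_l+\dots+\alpha^i_l$, up to an error less than $\delta$. These partial sums can be prescribed freely. We choose them so that, for all $x$ and $l$,
\begin{equation}\label{eq:ready}
(2F(x)_l-1)\,\Psi_x(\lambda_l)>r\|Y\|_\infty .
\end{equation}

\paragraph{Part (d): the answer.}
Wait until $t\theta$ is so close to $\lambda_1$ that (\ref{eq:ready}) holds with $(t+(l-1)|uv|)\theta$ in place of $\lambda_l$. Then perform $r$ consecutive swaps of size $1$ and level $0$. Each changes $\Psi_x$ by at most $\|Y\|_\infty$. So the comparison in swap $l$ is strict, and that swap appends $\cw_{F(x)_l}$. Let $T$ be the final length, and set the unused entries of $\tau$ to zero.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{ap:main}

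\subsection{Generic Weights Have Nondegenerate Forks}

We use the fact that a nonzero analytic function on a connected domain vanishes only on a null set. We also use the following lemma.

\begin{lem}\label{lem:null}
Let a matrix $A(s)$ and a vector $c(s)$ be $\mathcal C^1$ functions of $s$ in a relatively open subset of $[0,1]$, with $\operatorname{rank}A(s)\ge2$. Then $\{x\in\R^N:A(s)x=c(s)\text{ for some }s\}$ is null.
\end{lem}

\begin{proof}
Locally in $s$, two coordinates of $x$ are $\mathcal C^1$ functions of $s$ and of the other $N-2$ coordinates. So the set is covered by countably many $\mathcal C^1$ images of subsets of $\R^{N-1}$.
\end{proof}

\begin{lem}\label{lem:generic}
For every $\rho$ and almost every choice of weights, a responsive transformer has a nondegenerate fork.
\end{lem}

\begin{proof}
Let $\vartheta$ denote the weights other than $U$. Fix a segment $(\mu_s)_{s\in[0,1]}$ with rational endpoints in the interior of $\Delta$, and write $z_s=z_{\mu_s}$. Given a token $a$, distinct words $y,y'$ of equal length and $\gamma\in\Gamma\setminus\{0\}$, let $\zeta_s\in\mathbb C^d$ be the Fourier coefficient at $\gamma$ of $\sum_j(\xi_{y_j}-\xi_{y'_j})(\cdot-j\theta)$. There are countably many such data.

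\paragraph{Part (a): generic $\vartheta$.}
We claim that almost every $\vartheta$ has the following properties.
\begin{enumerate}
\item[(G1)] $z_s(a)\ne0$ for all $a$ and $s$.
\item[(G2)] For $a\ne a'$, the vectors $z_s(a),z_s(a')$ are independent for all but finitely many $s$.
\item[(G3)] The vectors $z_s(a),\operatorname{Re}\zeta_s,\operatorname{Im}\zeta_s$ have rank at least two for all but finitely many $s$.
\end{enumerate}

For (G1), start from $e_a\ne0$. Each sublayer replaces the state $h(s)$ by $h(s)+Xf(s)$, where $X$ is its output matrix and $h,f$ do not depend on $X$. Where $f(s)=0$, the state stays nonzero. Elsewhere the map $X\mapsto Xf(s)$ has rank $d\ge2$, and Lemma~\ref{lem:null} applies.

For (G2) and (G3), the sum of the squared $2\times2$ minors is analytic in $(\vartheta,s)$. So it suffices to make it nonzero at $s=0$ for one $\vartheta$. For (G2), set all output matrices to zero and take $e_a,e_{a'}$ independent.

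For (G3), call a model \emph{elementary} if the first-layer heads share one pair $(Q,K)$ and satisfy $\sum_\eta O_\eta V_\eta=tI_d$, and all other output matrices vanish. Such models exist because $Md_v\ge d$. Choose a token $\sigma_0$ for which the integer polynomial
$$q(X)=\sum_j\big(\Id\{y_j=\sigma_0\}-\Id\{y'_j=\sigma_0\}\big)X^j$$
is nonzero. Let $e_{\sigma_0}$ be the first basis vector, and let all other embeddings equal the second. Take an elementary model with $Q\bar e_a=K\bar e_{\sigma_0}=(1,0,\dots,1,0)$ and $K\bar e_\sigma=0$ for $\sigma\ne\sigma_0$.

Then $\xi_\sigma$ is constant for $\sigma\ne\sigma_0$. The attention kernel from $a$ to $\sigma_0$ is $\varkappa(\phi)=\exp(\sum_i\cos\phi_i)$. All its Fourier coefficients on $\mathbb T^k$ are positive, so $\hat\varkappa(\gamma)>0$. Let $o$ be the attention average of the vectors $\bar e_\sigma$, and $Z$ its denominator. Then
$$z_0(a)=\RMS(e_a+to),\qquad\zeta_0=\frac{t\,q(e^{-\ii\gamma})\,\hat\varkappa(\gamma)}{Z}\,D\!\RMS(e_a+to)\,(\bar e_{\sigma_0}-o).$$
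We have $q(e^{-\ii\gamma})\ne0$ by transcendence. Since $\mu_0$ is interior, $\bar e_{\sigma_0}-o$ is a nonzero multiple of $(1,-1,0,\dots,0)$. The matrix $D\!\RMS(e_a)$ is diagonal and invertible, and $e_a$ is a basis vector. So the rank in (G3) is two for small $t\ne0$.

\paragraph{Part (b): generic $U$.}
Fix such a $\vartheta$. A \emph{tie} at $s$ is a token $a$ together with a pair $\{b,c\}$ of distinct tokens such that
$$\ip{U_c-U_b}{z_s(a)}=\rho_b-\rho_c.$$
Call $s$ \emph{bad} if it has two different ties, or a tie for which $\ip{U_c-U_b}{\zeta_s}=0$ for some $y,y',\gamma$. Each of these countably many events is a linear system in $U$. By (G1)--(G3), the system has rank at least two except at finitely many $s$, where it has rank at least one. By Lemma~\ref{lem:null}, almost every $U$ has no bad $s$.

The set of $(\vartheta,U,\rho)$ with a bad point on some rational segment is a countable union of closed sets. By Fubini's theorem it is null for each fixed $\rho$, and also jointly.

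\paragraph{Part (c): finding the fork.}
Let the transformer be responsive and have no bad point. Every greedy path at a distribution near $\mu$ is also a greedy path at $\mu$. So conditions (i) and (ii) of Definition~\ref{def:resp} survive small perturbations of the curve. We may therefore take the curve to be a polygon with rational interior vertices.

If each point of the polygon had only one sentence length, that length would be locally constant, contradicting (ii). So some point $\mu$ has sentences of two lengths. This point has just one tie. Hence one token $a$ has two greedy successors, all other tokens have one, and the path from $\#$ leads deterministically to $a$.

By (i), both continuations from $a$ reach $\#$ no later than they return to $a$, since otherwise a path could loop forever without $\#$. From $\#$ they go on to $a$. The two first-return words at $a$ therefore have the same lengths as the two sentences, so they form a fork. Finally, $\hat\Phi_y(\gamma)-\hat\Phi_{y'}(\gamma)=\ip{U_c-U_b}{\zeta_s}\neq0$, because the point is not bad.
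\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a nondegenerate fork from Lemma~\ref{lem:generic}. Given $F$, take $T$ and $\tau$ from Theorem~\ref{thm:machine}, and put $K=T-n-1$. Let $3\delta>0$ be the least value of $|\tau_t+\Phi_y(t\theta)|$ among the finitely many comparisons that the machine makes. Take $P$ from Lemma~\ref{lem:steer}.

For large $m$, Lemma~\ref{lem:response}(a) has two consequences. Inside a block, the next token of the block wins by a margin independent of $m$. After $a$, the tokens $b$ and $c$ beat all others by such a margin. By Lemma~\ref{lem:steer}, the choice between $b$ and $c$ agrees with the machine and has margin at least $\delta/m$. By induction on the length, greedy decoding from $Pxa$ reproduces the run of the machine on $x$.
\end{proof}

\subsection{Random Weights}

The limit recursion of Appendix~\ref{ap:long} makes sense for any \emph{atoms} $e^0,\dots,e^{2d}\in\R^d$ with a probability vector $\mu$ on them, and for any initial state $e\in\R^d$. Let $h(\mu,e)$ be the final state. We first show that $\mu$ can steer two initial states independently near a common direction.

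\begin{lem}\label{lem:two}
For almost all layer parameters, there are nonempty open sets $\mathcal O_0,\dots,\mathcal O_{2d},\mathcal O,\mathcal O'$ in $\R^d$ and an open cap $\Omega$ of the unit sphere with the following property. For all $e^i\in\mathcal O_i$, $e\in\mathcal O$ and $e'\in\mathcal O'$, there is a continuous map $(\zeta,\zeta')\mapsto\mu$ on $\Omega^2$ such that $h(\mu,e)$ has direction $\zeta$ and $h(\mu,e')$ has direction $\zeta'$.
\end{lem}

\begin{proof}
Where $h_1\ne0$, put $X(\mu,e)=(h_2/h_1,\dots,h_d/h_1)$. Let $\nu\in\R^d$ be the vector of signed maximal minors of the $(d-1)\times d$ matrix $\partial_eX$. It lies in the kernel of $\partial_eX$, and it is nonzero exactly when $\partial_eX$ has full rank. Consider the $(2d-2)\times2d$ matrix
$$\mathbf M=\begin{pmatrix}\partial_\mu X\\ \sum_i\nu_i\,\partial_{e_i}\partial_\mu X\end{pmatrix}.$$

\emph{One example of full rank.} Take an elementary model with $Q\bar h=K\bar h=(\bar h_1,0,\dots,0)$. Write $y^i=\RMS(e^i)$, $\varrho=\RMS(e)_1$ and $I_0(s)=\int_Ge^{s\cos\phi_1}d\phi=1+s^2/4+\cdots$. Then
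$$h=e+t\,o,\qquad o=\frac{\sum_i\mu_iI_0(\varrho y^i_1)\,y^i}{\sum_i\mu_iI_0(\varrho y^i_1)}.$$
Let $e$ be the first basis vector, and let $\Pi$ delete the first coordinate. As $t\to0$ we have $\nu\to\pm e$. Along the ray $se$ we also have $\partial_\mu X/t\to\Pi\,\partial_\mu o/s$, together with the derivative in $s$. Since $d\varrho/ds>0$, the limit of $\mathbf M/t$ has the same row space as the matrix with blocks $\Pi\,\partial_\mu o$ and $\Pi\,\partial_\varrho\partial_\mu o$.

Take $e^0=0$, and let $\mu$ be the point mass there. The derivative of $(o,\partial_\varrho o)$ toward an atom with normalized value $y$ is
$$\big(I_0(\varrho y_1)\,y,\ y_1I_0'(\varrho y_1)\,y\big).$$
As $y$ ranges over a ball around $0$, these vectors span $\R^{2d}$. Indeed, if $(\alpha,\alpha')$ is orthogonal to all of them, the terms linear in $y$ give $\alpha=0$, and then $\alpha'=0$. Choose $e^1,\dots,e^{2d}$ to obtain a basis. Then $\mathbf M$ has full rank for small $t\ne0$. This persists when $\mu$ moves slightly into the interior.

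\emph{Generic layers.} Keep these atoms, $\mu$ and $e$. The product of $\det(\mathbf M\mathbf M^\top)$ with a high power of $h_1$ is a nonzero analytic function of the layer parameters. So for almost all layer parameters, $h_1\ne0$ and $\mathbf M$ has full rank. In particular $\nu\ne0$.

The level set of $X(\mu,\cdot)$ through $e$ is then locally a curve $e(s)$ with initial velocity $\nu$. For small $s\ne0$, the vectors $h(\mu,e)$ and $h(\mu,e(s))$ have the same direction. Moreover $(\partial_\mu X(\mu,e(s))-\partial_\mu X(\mu,e))/s$ tends to the lower block of $\mathbf M$. Hence, with $e'=e(s)$, the map $\mu\mapsto(X(\mu,e),X(\mu,e'))$ is a submersion at $\mu$. The implicit function theorem, with the atoms, $e$ and $e'$ as parameters, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The weights have a density. By Theorem~\ref{thm:main} and dominated convergence, it suffices to fix layer parameters as in Lemma~\ref{lem:two} and show that the model is responsive with probability tending to one. Since $\rho=0$, we may take $s_2=1$, and the greedy token depends only on the direction of the final state.

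Let $A=\sqrt{2\log|\Sigma|}$. Gaussian tail estimates give $\max_\sigma\|U_\sigma\|/A\to1$ in probability. They also give $\max_\sigma\ip{U_\sigma}\zeta/A\to1$ for each unit vector $\zeta$, and a finite net makes this uniform in $\zeta$. So for each $\delta>0$, with probability tending to one, every maximizer $U_\sigma$ at every $\zeta$ has direction within $\delta$ of $\zeta$. On this event no token is a maximizer at two points more than $2\delta$ apart.

Fix $N$ disjoint compact smooth arcs in $\Omega$. Take $2\delta$ smaller than the distance between any two arcs, and smaller than the distance between the endpoints of any arc. On the event above, the maximizer changes along each arc, so each arc contains a point with at least two maximizers. By Lemma~\ref{lem:null}, almost surely no point of an arc has three. We obtain $N$ disjoint pairs of tokens, determined by $U$.

The embeddings are independent of $U$. So each pair $(a,b)$ independently satisfies $e_a\in\mathcal O$ and $e_b\in\mathcal O'$ with a fixed probability $p_0>0$. With probability at least $1-(1-p_0)^N-o(1)$, some pair does so and every $\mathcal O_i$ contains an embedding.

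Around the tie point of this pair, take a cap inside $\Omega$ on which only $a$ and $b$ can be maximizers. Since $U_a\ne U_b$, the cap contains a point $\zeta_a$ where $a$ wins strictly and a point $\zeta_b$ where $b$ wins strictly. Lemma~\ref{lem:two} gives a curve in $\Delta$ along which $z_\mu(b)$ has direction $\zeta_a$, while the direction of $z_\mu(a)$ moves within the cap from $\zeta_a$ to $\zeta_b$. Along this curve $b$ is followed by $a$, and $a$ is followed by $a$ or $b$. With $\#=a$, the sentences at the two ends are $a$ and $ba$. So the model is responsive. Since $N$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Put $g_\sigma(\mu)=\ip{U_b-U_a}{z_\mu(\sigma)}$. Condition (\ref{eq:alt}) says that $g_a(\mu)>g_b(\mu)$. Hence $\min g_a>\max g_b$ on some small closed ball in the interior of $\Delta$.

In the example for (G3), $z_\mu(a)$ varies with $\mu$. By analyticity, for almost all weights $g_a$ is nonconstant on every ball. Pick $\mu_0,\mu_1$ in our ball with $g_a(\mu_0)<g_a(\mu_1)$. Let $\rho_a-\rho_b$ lie strictly between these values, and let the other entries of $\rho$ be so small that only $a$ and $b$ can win. This describes a nonempty open set of biases.

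Along the segment from $\mu_0$ to $\mu_1$, the token $b$ is always followed by $a$. With $\#=a$, the sentence changes from $a$ to $ba$. So the model is responsive. The exceptional set of Lemma~\ref{lem:generic} is jointly null in the weights and $\rho$, and Fubini's theorem gives the first claim.

For the second claim, fix $\mu$ and condition on $\vartheta$. Almost surely $z_\mu(a)\ne z_\mu(b)$ for all $a\neq b$. Condition (\ref{eq:alt}) reads $\ip{U_b-U_a}{z_\mu(a)-z_\mu(b)}>0$. It has probability $1/2$, independently over $\lfloor|\Sigma|/2\rfloor$ disjoint pairs.
\end{proof}

\section{Proofs for Sections~\ref{sec:approx} and~\ref{sec:insights}}\label{ap:rest}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The logarithm of the $\varepsilon$-covering number of $\mathcal C^\beta_{\rm u}([0,1]^p)$ in the uniform norm is $\Theta(\varepsilon^{-p/\beta})$ \citep{kt}. Index an $\varepsilon/3$-net by words of a common length $O(\varepsilon^{-p/\beta})$, and let $P_f$ index an element nearest to $f$. Rounding $x$ to $O(\log(1/\varepsilon))$ digits changes $f(x)$ by at most $\varepsilon/3$. Let $F$ send an index and a rounded point to the value of the indexed function there, rounded to within $\varepsilon/3$. Take a prompt $P$ that computes $F$.

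Conversely, instructions of length at most $l$ produce at most $|\Sigma|^{l+1}$ functions $\hat f$. These must form an $\varepsilon$-net, so $l=\Omega(\varepsilon^{-p/\beta})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cot}]
With one layer, keys and values depend only on the token. Consider the unnormalized sum in (\ref{eq:S}) for each step in $[K]$, each possible last token and each head. It splits into a prompt part, an input part, and a part determined by $a$ and the generated tokens. Collect the prompt parts in a vector $\alpha$ and the input parts in a vector $\alpha'$. Both have dimension $K|\Sigma|M(d_v+1)$, whatever $n$ is.

Given the tokens generated so far, the head outputs are rational functions of $(\alpha,\alpha')$. They lie in a fixed compact box, on which the logits are analytic. For each $K'\le K$, the condition that the first $K'$ generated tokens end with $\cw_1$ is therefore one formula in $(\alpha,\alpha')$, independent of $n$, in the real field with restricted analytic functions. This structure is o-minimal \citep{vdd}, and every definable family of sets in an o-minimal structure has finite VC dimension \citep{laskowski}. The union of these $K$ families also has finite VC dimension, so it cannot shatter $\Sigma^n$ for large $n$.
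\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
(a) Take two inputs that differ in one token and have different values. At the first step where the generated tokens differ, the two contexts differ only at one non-final position $j>m$. By (\ref{eq:hahn}), their logits differ by $O(1/m)$. Their maximizers are different, so the margin is $O(1/m)$.

(b) A prompt of a given length $l\ge1$ affects later positions only through the functions
$$\Theta_\eta(q)=\frac1l\sum_{j\le l}\exp\ip q{R(j\theta)K_\eta\bar h_j^{\ell-1}}\cdot(V_\eta\bar h_j^{\ell-1},1),$$
evaluated on a fixed ball in $\R^{2k}$. Suppose that these functions agree to within $c\delta$ for two prompts of length $l$, where $c$ is a small constant. By induction on the layers, the logits agree to within $\delta/3$ on every continuation. If both prompts have margin $\delta$ for the same number of steps, they therefore generate the same text.

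To specify $\Theta_\eta$ to this accuracy, it suffices to give its Taylor coefficients up to degree $O(\log(1/\delta))$, each with $O(\log(1/\delta))$ bits. There are $O(\log^{2k}(1/\delta))$ such coefficients. Hence at most $mK\cdot2^{C\log^{2k+1}(1/\delta)}$ functions are computed, and this number must be at least $2^{|\Sigma|^n}$.
\end{proof}

\end{document}
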